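# Self-Healing Distributed Optimization on Clustered Networks: $p$ Laplacians Are $p$ Times as Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the speed of a self-healing distributed optimization method depends on the number $p$ of variables that each agent transmits per step. We consider linear time-invariant methods of any order on networks whose Laplacian eigenvalues form two bands at scales $1$ and $\varepsilon$. For each fixed condition ratio, the optimal number of steps per digit of accuracy is of order $\log(1/\varepsilon)+\log^2(1/\varepsilon)/p$, and an explicit self-healing algorithm attains it. For condition ratio one we find the leading constant, which shows that double-Laplacian methods are asymptotically twice as fast as the best single-Laplacian methods. On other spectra, one additional Laplacian can be worth an arbitrarily large factor.

## I. Introduction

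Consider $n$ agents, each holding a private cost $f_i$, that exchange messages with their neighbors in order to compute
$$x_{\rm opt}=\arg\min_\theta\sum_i f_i(\theta).$$
A method for this problem is *self-healing* if it converges from every initial state, and therefore recovers from any transient fault.

Donato Ridgley, Freeman, and Lynch [1] classify methods as single- or double-Laplacian according to whether one or two variables are sent per step. They show that one Laplacian suffices for self-healing if a hidden state may grow linearly in time. Drawing on [3], [4], they also state that the second Laplacian brings no gain in speed, and the statement recurs in [2]. This suggests a question: **how much speed can each additional Laplacian buy?**

For averaging over graphs whose eigenvalues are known only to lie in one interval, it buys none (Remark 3). However, networks made of tight communities with weak links between them have two time scales [5], [6]. On such networks we show that $p$ Laplacians are $p$ times as fast as one. The gain saturates when $p$ is comparable to the logarithm of the ratio between the scales.

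The closest earlier work falls into two groups. The first treats time-invariant iterations with one transmitted variable. One memory tap is optimal for an interval of eigenvalues, while more taps can help on particular spectra [7], [8]. The proofs in [8], [9] use Tannenbaum's gain-margin theory [10].

The second group uses time-varying coefficients. The best rate is then given by a Green's function [11]. Step-size schedules can exploit gaps in the spectrum [12], and they need $\Theta(\log(1/\varepsilon))$ steps per digit for two scales [13]. In a network, though, a schedule requires a common phase, which a fault can corrupt. To our knowledge, the dependence of the optimal time-invariant rate on $p$ has not been determined for any disconnected spectrum.

## II. Preliminaries and Main Results

### A. Notation and terminology

Subscripts index agents and superscripts index time. We write $\mathcal L$ for the graph Laplacian and $\mathbf 1$ for the vector of ones. Transfer functions are written in the delay variable $\zeta=1/z$. Logarithms are natural unless a base is shown.

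Following [1], [3], a *$p$-Laplacian method* is a system
$$
\begin{aligned}
w_i^{k+1}&=Aw_i^k+B_uu_i^k+B_vv_i^k,\\
x_i^k&=C_xw_i^k+D_{xv}v_i^k, & u_i^k&=\nabla f_i(x_i^k),\\
y_i^k&=C_yw_i^k+D_{yu}u_i^k, & v_i^k&=\textstyle\sum_j\mathcal L_{ij}y_j^k,
\end{aligned}\tag{1}
$$
with estimates $x_i\in\mathbb R^{1\times d}$, messages $y_i\in\mathbb R^{p\times d}$, and any finite number of states. We require $D_{xv}=0$ or $D_{yu}=0$. Thus a step contains one gradient evaluation and **one** round of communication, in which all $p$ variables are sent simultaneously.

### B. Assumptions

**(A1)** The gradients satisfy the sector bound of [1]. That is, $\sum_i\nabla f_i(x_{\rm opt})=0$ and, for all $i$ and $x$,
$$\big\|\nabla f_i(x)-\nabla f_i(x_{\rm opt})-\tfrac{L+m}2(x-x_{\rm opt})\big\|\le\tfrac{L-m}2\|x-x_{\rm opt}\|,$$
where $0<m\le L$. We set $\kappa=L/m$, $\alpha=2/(L+m)$, and $\rho_0=(\kappa-1)/(\kappa+1)$.

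**(A2)** The graph is fixed, undirected, and connected.

**(A3)** The nonzero eigenvalues of $\mathcal L$ lie in a known set $\Lambda\subset(0,\infty)$, which is a finite union of nondegenerate compact intervals.

Our main case is
$$\Lambda_\varepsilon=K\cup\varepsilon K,\qquad K=[1,\chi],$$
with $\chi>1$ fixed and $\varepsilon$ small. We put $a_0=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}$.

**Remark 1.** Assumption (A1) holds for $m$-strongly convex costs with $L$-Lipschitz gradients. The case $\kappa=1$ is average consensus. The overall scale of $\mathcal L$ is immaterial because it can be absorbed into the gains. For an example of $\Lambda_\varepsilon$, take two equal communities with weights $\lambda_s/n$ between them and $(2\lambda_f-\lambda_s)/n$ within them. The nonzero eigenvalues are then $\lambda_s\in\varepsilon K$ and $\lambda_f\in K$.

### C. Results

A method *heals at rate* $\rho\in(0,1)$ if, for all costs and graphs satisfying (A1)–(A3) and all initial states,
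$$\|x^k-\mathbf 1x_{\rm opt}\|=O(\rho^k)\quad\text{and}\quad\|w^k\|=O(k).$$
The *healing time* $T_p(\Lambda,\kappa)$ is the infimum of $1/\log(1/\rho)$ over such $p$-Laplacian methods. We prove the following.

**Optimal order for every $\kappa$** (Corollary 1). Uniformly in $p\ge1$ and small $\varepsilon$,
$$T_p(\Lambda_\varepsilon,\kappa)=\Theta\Big(\log\frac1\varepsilon+\frac1p\log^2\frac1\varepsilon\Big),\tag{2}$$
with constants depending only on $\kappa$ and $\chi$. By comparison, any method designed for the whole interval $[\varepsilon,\chi]$ has healing time $\Omega(\varepsilon^{-1/2})$ on that interval.

**Sharp speedup** (Theorem 3). If $\varepsilon\to0$ and $p=o(\log(1/\varepsilon))$, then
$$T_p(\Lambda_\varepsilon,1)\sim\frac{2\log^2(1/\varepsilon)}{\pi^2a_0^2\,p}.\tag{3}$$
For fixed $p$, the ratio $T_1/T_p$ stays close to $p$ on a range of $\kappa>1$ that does not depend on $\varepsilon$ (Corollary 2).

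**Unbounded speedup** (Theorem 4). For every $p$, the ratio $T_p/T_{p+1}$ is unbounded over $\Lambda$ and $\kappa$.

We first construct the algorithm, then prove the lower bounds and sharp constants, and finally consider other spectra.

## III. Synthesis of Self-Healing $p$-Laplacian Algorithms

### A. Filters ahead of the Laplacian

We borrow from [1] the idea of placing the integrator before the Laplacian, where its consensus component is unobservable. As in [14], we combine a gradient step with a consensus filter. Each agent keeps $w_i\in\mathbb R^{1\times d}$ and a filter state $\xi_i$, and runs
$$
\begin{aligned}
y_i^k&=\hat C\xi_i^k,\qquad v_i^k=\textstyle\sum_j\mathcal L_{ij}y_j^k,\qquad x_i^k=w_i^k-\hat Dv_i^k,\\
\xi_i^{k+1}&=\hat A\xi_i^k+\hat B_xx_i^k+\hat B_vv_i^k,\qquad w_i^{k+1}=x_i^k-\alpha\nabla f_i(x_i^k).
\end{aligned}\tag{4}
$$
This is a special case of (1). Setting $v=\lambda y$ and treating $w$ as an input gives a linear system with state matrix $\hat A_\lambda$. Let $S(\zeta,\lambda)$ be its transfer function from $w$ to $x$, and let $\Delta(\zeta,\lambda)=\det(I-\zeta\hat A_\lambda)$. The next lemma is a small-gain argument with exponential weights, in the spirit of [15].

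**Lemma 1.** Let $R>1$ and $M\ge1$. Suppose that

1. $\Delta\ne0$ and $|S|\le M$ for $|\zeta|\le R$ and $\lambda\in\Lambda$, and $S(1,\lambda)=0$ on $\Lambda$;
2. the only zero of $\Delta(\cdot,0)$ in $|\zeta|\le1$ is a simple zero at $1$;
3. $R\rho_0M<1$.

Then (4) heals at rate $1/R$.

*Proof.* Let $w_i^\star=x_{\rm opt}-\alpha\nabla f_i(x_{\rm opt})$, $\tilde w=w-w^\star$, and $\tilde x=x-\mathbf 1x_{\rm opt}$. Assumption (A1) gives $\|\tilde w^{k+1}\|\le\rho_0\|\tilde x^k\|$.

Diagonalize $\mathcal L$ orthogonally. In the consensus direction $v=0$ and $w^\star$ has average $x_{\rm opt}$, so $\tilde x=\tilde w$ there. In a mode $\lambda\in\Lambda$, subtract the equilibrium produced by the constant input $w^\star$. Its output is zero because $S(1,\lambda)=0$. Hence $\tilde x$ equals $S\tilde w$ plus a free response of $\hat A_\lambda$, whose spectral radius is below $1/R$.

Write $\|s\|_k^2=\sum_{j\le k}R^{2j}\|s^j\|^2$. Causality and Parseval's identity give
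$$\|\tilde x\|_k\le M\|\tilde w\|_k+C\le MR\rho_0\|\tilde x\|_k+C',$$
with $C,C'$ independent of $k$. Thus $\|\tilde x^k\|=O(R^{-k})$. The disagreement components of $\xi$ are bounded. Its consensus component has a bounded input and, by condition 2, a power-bounded state matrix. It is therefore $O(k)$. ∎

### B. A cascade of Laplacian loops

The slow modes need a gain of order $1/\varepsilon$, which must not destabilize the fast modes. The filter $F$ below supplies gain $g$ with a lag of order $\log^2g$. Closing a Laplacian loop around $F$ cancels its gain on the fast modes and preserves it on the slow ones. We can therefore cascade $p$ stages of gain about $\varepsilon^{-1/p}$, for a total lag of order $\log^2(1/\varepsilon)/p$.

Set $\delta=1/(8\chi\kappa)$ and $\eta=2^{-p}\delta$, and let $g>0$ solve
$$\varepsilon\chi g\,(1+\eta g^{p-1})=\delta.\tag{5}$$
Put $N=\lceil\log_2g\rceil$, $\beta=g^{1/N}-1$, $\omega=\delta/N$, and $\gamma=\omega/(4pN)$. Define
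$$F_1(\zeta)=1+\frac{\beta\omega\zeta}{1-(1-\omega)\zeta},\qquad F=F_1^N,\qquad J(\zeta)=1+\frac{\gamma\zeta}{1-\zeta}.$$
The filters are realized as cascades of first-order sections. We write $[Gs]^k$ for the output of a filter $G$ with input $s$. Both $F-1$ and $FJ-1$ are strictly causal, so all $p$ messages below are available at the start of a step.

> **Algorithm 1: Self-healing cascade** (agent $i$; the subscript $j$ numbers the channels)
>
> **Initialization:** $w^0$, $e^0$, and all filter states are arbitrary.
>
> **For** $k=0,1,2,\dots$
>
> *Local communication*
> - $y_j^k=[(F-1)(s_j-v_j)]^k$ for $j<p$
> - $y_p^k=e^k+[(FJ-1)(x+e)]^k$
> - $v_j^k=(\mathcal Ly_j^k)_i$ for $j\le p$
>
> *Local gradient computation*
> - $x^k=w^k-v_p^k$ and $u^k=\nabla f_i(x^k)$
>
> *Local state update*
> - $s_1^k=x^k$ and $s_{j+1}^k=s_j^k-v_j^k+y_j^k$ for $j<p$
> - $e^{k+1}=\eta s_p^k$ and $w^{k+1}=x^k-\alpha u^k$

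**Theorem 1.** Let $\varepsilon\le(\delta/2\chi)^7$ and $1\le p\le\frac17\log_2(1/\varepsilon)$. Algorithm 1 stores $O(\log(1/\varepsilon))$ vectors per agent and heals on $\Lambda_\varepsilon$ at rate $1/R$, where
$$R=1+\frac{\gamma\delta}{4\chi}\ \ge\ 1+\frac{p}{2048\,\chi^3\kappa^2\log_2^2(1/\varepsilon)}.$$

*Proof.* At $g=64$ the left side of (5) is at most $2\varepsilon\chi64^p\le2\chi\varepsilon^{1/7}\le\delta$. Hence $g\ge64$ and $0<\beta\le1$. Equation (5) also gives $g^p\le2^p/\varepsilon$, so $pN\le\frac97\log_2(1/\varepsilon)$. This yields the bound on $R$ and on the number $pN+3$ of states. We now check the conditions of Lemma 1.

*Transfer functions.* With $v=\lambda y$ we have $s_{j+1}=\Gamma s_j$ and $y_p=(E-1)x$, where
$$\Gamma=\frac{F}{1+\lambda(F-1)},\qquad E=FJ\,(1+\eta\zeta\Gamma^{p-1}).$$
Thus $1/S=1-\lambda+\lambda E$. The open-loop state matrix is triangular. Taking a Schur complement over the first $p-1$ channels gives
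$$\Delta=(1-\zeta)\,\big(1-(1-\omega)\zeta\big)^{pN}\,\big(1+\lambda(F-1)\big)^{p-1}\big/S.\tag{6}$$
Setting $\lambda=0$ proves condition 2.

*Filter bounds.* The Taylor coefficients of $F_1$ are nonnegative, and $F_1(1+\gamma)\le(1+\beta)/(1-\gamma/\omega)$. Also, $F_1$ maps $|\zeta|\le1+\gamma$ onto a disc whose leftmost point is $F_1(-1-\gamma)\ge1-\omega$. By Bernoulli's inequality, on $|\zeta|\le1+\gamma$,
$$|F|\ge1-\delta,\qquad|F-1|\le\tfrac43g,\qquad|F|^j\le\tfrac43g^j\quad(1\le j\le p).\tag{7}$$
On $|\zeta|\le R$, the real Möbius map $1/J$ has its largest modulus at $R$ or $-R$. Evaluating it there gives $|J|\ge1-\gamma\ge1-\delta$.

*Fast modes.* Let $\lambda\in K$ and $|\zeta|\le R$. By (7),
$$|1/\Gamma|=\Big|\lambda-\frac{\lambda-1}F\Big|\ge\frac{1-\lambda\delta}{1-\delta}\ge\frac12 .$$
Hence $|\eta\zeta\Gamma^{p-1}|\le\delta$ and $|E|\ge(1-\delta)^3\ge1-3\delta$. It follows that
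$$|1/S|\ge\lambda|E|-(\lambda-1)\ge1-3\chi\delta.$$

*Slow modes.* Let $\lambda\in\varepsilon K$ and $|\zeta|\le1+\gamma$. By (5) we have $\varepsilon\chi g\le\min(\delta,2^{6-5p})$. Then (7) gives $|\lambda(F-1)|<1$ and $(p-1)|\lambda(F-1)|\le\frac1{12}$, so
$$\tfrac{11}{12}\le|1+\lambda(F-1)|^{p-1}\le\tfrac{12}{11}.$$
Put $H=\lambda F(1+\eta\zeta\Gamma^{p-1})$. From (5) and (7) we obtain $|H|\le2\delta$ and $H(1)\ge\delta/(2\chi)$. Now write
$$\frac1S=\Big[1+\frac{\gamma H(1)}{1-\zeta}\Big]-\lambda+(1-\gamma)H+\gamma\,\frac{H-H(1)}{1-\zeta}.$$
The last term is holomorphic and has modulus at most $4\delta$ on $|\zeta|=1+\gamma$, hence also inside. Since $\lambda\le\delta$, the terms outside the bracket total at most $7\delta$. For $|\zeta|\le R$ we have $\operatorname{Re}(1-\zeta)\ge-\gamma H(1)/2$, so the bracket has modulus at least one. Therefore $|1/S|\ge1-7\delta$.

*Conclusion.* On both bands $|S|\le M:=(1-\frac7{8\kappa})^{-1}$. On both bands we also have $(1-\zeta)/S\to\gamma H(1)>0$ as $\zeta\to1$. Together with (6), this proves condition 1. Finally, $R\rho_0<1-\frac1\kappa+\delta\le1/M$, which is condition 3. ∎

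## IV. Optimal Convergence Rates Using Conformal Mapping

### A. Characteristic polynomials

We first show that every method has a characteristic polynomial whose degree in $\lambda$ is at most $p$.

**Lemma 2.** If a $p$-Laplacian method heals at rate $\rho$, then there is a real polynomial $P(\zeta,\lambda)=\sum_{j=0}^pP_j(\zeta)\lambda^j$ such that $P_0(0)=1$, $P_0(1)=0$, $\zeta^j$ divides $P_j$, and
$$P(\zeta,\lambda)\ne0\qquad\text{for }|\zeta|<1/\rho,\ \lambda\in\Lambda.$$

*Proof.* Take $d=1$, $f_i(x)=\frac L2(x-r_i)^2$, and zero initial states. In a mode $\lambda$, system (1) becomes linear with state matrix $A'+\lambda B'C'$, where $C'$ has $p$ rows. Write its transfer function from $r$ to $x$ as $Y/P$, in lowest terms in $\mathbb R[\zeta,\lambda]$.

Then $P$ divides $\det(I-\zeta A'-\zeta\lambda B'C')$. Hence $\deg_\lambda P\le p$, and we may normalize $P(0,\lambda)=1$. The largest value of $j-i$ among the monomials $\zeta^i\lambda^j$ of a polynomial is additive under multiplication. It is zero for the determinant. It is nonnegative for each factor, because each has a nonzero constant term. So it is zero for $P$, which means that $\zeta^j$ divides $P_j$.

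For $\lambda\in\Lambda$, use the two-node graph with weight $\lambda/2$. The input $r=(1,1)$ shows that $(Y/P)(\zeta,0)\to1$ as $\zeta\to1$. The input $r=(1,-1)$ shows that $(Y/P)(\zeta,\lambda)/(1-\zeta)$ is holomorphic in $|\zeta|<1/\rho$.

Coprime polynomials in two variables have finitely many common zeros. So for all but finitely many $\lambda\in\Lambda$, the polynomial $P(\cdot,\lambda)$ has no zero in that disc and $Y(1,\lambda)=0$. Hurwitz's theorem extends the first conclusion to all of $\Lambda$. The second gives $Y(1,\cdot)\equiv0$, and the limit at $\lambda=0$ then forces $P(1,0)=0$. ∎

For the converse, call $P=\sum_{j=0}^pP_j(\zeta)\lambda^j$ *admissible with radius* $R>1$ if:

- each $P_j$ is holomorphic in $|\zeta|<R$, has real Taylor coefficients, and is $O(\zeta^j)$ at the origin;
- $P\ne0$ for $|\zeta|<R$ and $\lambda\in\Lambda$;
- the only zero of $P_0$ in $|\zeta|\le1$ is a simple zero at $1$.

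**Lemma 3.** Let $P$ be admissible with radius $R$, and let $1<R'<R$. Let $M\ge1$ bound $|P_0/P|$ for $|\zeta|\le R'$ and $\lambda\in\Lambda$. If $R'\rho_0M<1$, then some $p$-Laplacian method heals at rate $1/R'$. In particular, $T_p(\Lambda,1)\le1/\log R$.

*Proof.* Replace $P_0/(1-\zeta)$ and each $P_j/\zeta^j$, $j\ge1$, by Taylor polynomials of high degree. By compactness, the hypotheses persist on $|\zeta|\le R'$ with a slightly larger $M$. Normalize $P_0(0)=1$ and use (4) with the filter
$$s=\frac{x}{P_0},\qquad y_j=\zeta\Big(\frac{P_j}{\zeta^j}\,s+v_{j+1}\Big)\quad(1\le j\le p),\qquad x=w-v_1,$$
where $v_{p+1}=0$. Realize it with shift registers, so that $\Delta(\zeta,0)=P_0$. Every $y_j$ is strictly causal. Setting $v=\lambda y$ gives $v_1=\sum_{j\ge1}P_j\lambda^js$. Hence $S=P_0/P$ and $\Delta=P$, and Lemma 1 applies. ∎

### B. Lower bounds

The complement $\Omega$ of $\Lambda_\varepsilon$ in the Riemann sphere is doubly connected. Let $\phi$ map the annulus $\mathbb A=\{e^{-\ell}<|t|<1\}$ conformally onto $\Omega$, with the outer circle corresponding to $K$. By symmetry, we can choose $\phi$ to commute with conjugation and to map $(e^{-\ell},1)$ onto the real arc through $0$ and $\infty$. Define
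$$h=-\log|\phi^{-1}|,\qquad a=h(\infty),\qquad b=\ell-h(0).$$

Let $G$ be the Green's function of the complement of $K$ with pole at infinity. It is continuous and vanishes on $K$. It satisfies $G(0)=a_0$ and $G(\lambda)=\log|\lambda/c_K|+O(1/|\lambda|)$, where $c_K=(\chi-1)/4$.

**Lemma 4.** Uniformly on $\Omega$,
$$h(\lambda)=G(\chi/\lambda)-G(\lambda/\varepsilon)+\log\big|\lambda/(c_K\varepsilon)\big|+O(\varepsilon).\tag{8}$$
Moreover, $\ell=\log(1/\varepsilon)+O(1)$, $a=a_0+O(\varepsilon)$, and $b=a_0+O(\varepsilon)$.

*Proof.* Let $\hat h$ be the explicit function in (8), and let $\ell_0=\log(\chi/(c_K^2\varepsilon))$. Then $\hat h$ is harmonic on $\Omega$, with $\hat h(\infty)=a_0$ and $\hat h(0)=\ell_0-a_0$. It equals $O(\varepsilon)$ on $K$ and $\ell_0+O(\varepsilon)$ on $\varepsilon K$.

For $\varepsilon\chi<r<1$, both $h$ and $\hat h$ have mean $-\log r+\text{const}$ on $|\lambda|=r$. So $\hat h-h$ has zero flux, and its pullback to $\mathbb A$ has constant circular means. Comparing the two boundary circles gives $\ell=\ell_0+O(\varepsilon)$. The maximum principle now gives (8), and with it the estimates for $a$ and $b$. ∎

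We use two standard facts. First, suppose the roots of a polynomial with holomorphic coefficients stay in a domain on which $\psi$ is holomorphic. Then symmetric polynomials in their $\psi$-values are holomorphic, by the argument principle. Second, for a monic polynomial with holomorphic coefficients, the logarithm of the largest root modulus is subharmonic. This is Vesentini's theorem [16, Sec. 6.4] applied to the companion matrix.

**Theorem 2.** For every $\kappa$, a $p$-Laplacian method that heals on $\Lambda_\varepsilon$ at rate $\rho$ satisfies
$$\log\frac1\rho\le\frac{ab}\ell+O(\varepsilon),\tag{9}$$
where the implied constant depends only on $\chi$. If $pa<\ell$, it also satisfies
$$\frac{1-\rho}{1+\rho}\le\tan\frac{\pi pa}{2\ell}\,\tan\frac{\pi b}{2\ell}.\tag{10}$$

*Proof.* Take $P$ from Lemma 2. Let $\varrho(\lambda)$ be the largest root modulus of the monic polynomial $z^{\deg_\zeta P}P(1/z,\lambda)$. Since $\zeta^j$ divides $P_j$, we have $\varrho(\lambda)=O(|\lambda|)$ at infinity. Also, $\varrho\le\rho$ on $\Lambda_\varepsilon$ and $\varrho(0)\ge1$. The maximum principle for $\log\varrho$ gives
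$$\log(1/\rho)\le G_\Omega(0),\tag{11}$$
where $G_\Omega$ is the Green's function of $\Omega$ with pole at infinity. For small $\varepsilon$, separation of variables in $\mathbb A$ gives
$$G_\Omega(0)=\frac{ab}\ell+\sum_{j\ge1}\frac{2\sinh(ja)\sinh(jb)}{j\sinh(j\ell)}.$$
The sum is $O(e^{a+b-\ell})=O(\varepsilon)$, which proves (9).

For (10), let $\lambda_1(\zeta),\dots,\lambda_p(\zeta)$ be the roots of $P(\zeta,\cdot)$ on the sphere, counting $\infty$ when the degree is below $p$. They lie in $\Omega$ for $|\zeta|<1/\rho$. Put
$$U(\zeta)=\sum_jh(\lambda_j(\zeta)),\qquad V(\zeta)=\max_jh(\lambda_j(\zeta)).$$
Apply the two facts above with $\psi=1/\phi^{-1}$, after a Möbius change of variable that sends a point of $\Lambda_\varepsilon$ to infinity. They show that $U$ is harmonic and $V$ is subharmonic. Clearly $0<V\le\min(U,\ell)$.

At $\zeta=0$ all roots are infinite, so $U(0)=pa$. At $\zeta=1$ one root is zero, so $V(1)\ge\ell-b$.

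Fix $1<r<1/\rho$. On $|\zeta|=r$, the function $V$ takes values in $[0,\ell]$ and has mean at most $pa$. The Poisson kernel for the point $1$ decreases with $|\arg\zeta|$. Among such functions, the Poisson integral is therefore largest for the one equal to $\ell$ on $|\arg\zeta|\le\pi pa/\ell$ and zero elsewhere. Hence
$$\ell-b\le V(1)\le\frac{2\ell}\pi\arctan\Big(\frac{r+1}{r-1}\tan\frac{\pi pa}{2\ell}\Big).$$
Rearranging and letting $r\to1/\rho$ gives (10). ∎

**Corollary 1.** Equation (2) holds.

*Proof.* For the upper bound, run Algorithm 1 with $\min(p,\lfloor\frac17\log_2(1/\varepsilon)\rfloor)$ channels. For the lower bound, (9) gives $T_p=\Omega(\ell)$, which suffices if $pa>\ell/2$. Otherwise (10) also gives $T_p=\Omega(\ell^2/p)$. ∎

**Remark 2.** Lemma 2 uses only zero initial states. Theorem 2 therefore also binds methods (1) that converge from rest but are not self-healing. For $p=1$, inequality (10) is the Schwarz–Pick lemma, the tool behind gain-margin bounds [9], [10]. For $p>1$, the roots solve an interpolation problem of spectral Nevanlinna–Pick type [17], with an annulus in place of the disc.

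### C. The sharp constant

To approach equality in (10), one root must cross the annulus while the other $p-1$ stay comparatively near the outer circle. All $p$ roots must nevertheless start at the same point. The polynomial (12) below is designed to do this.

**Theorem 3.** Let $\varepsilon\to0$. If $p=o(\log(1/\varepsilon))$, then (3) holds. If $p/\log(1/\varepsilon)\to\infty$, then $T_p(\Lambda_\varepsilon,1)\sim\log(1/\varepsilon)/a_0^2$.

*Proof.* Both lower bounds follow from Theorem 2 and Lemma 4. For the upper bounds we construct admissible functions and apply Lemma 3. Suppose first that $p=o(\ell)$.

*Step 1: parameters.* Fix $\theta\in(0,\frac12)$ and define $\rho$ by $\log(1/\rho)=(1-2\theta)\pi^2pab/(2\ell^2)$. Set $c=e^{-\theta a}$, $t_0=e^{b-\ell}=\phi^{-1}(0)$, and
$$\tau_-=e^{-\ell}+(1-c)e^{-\ell/p},\qquad\tau_1=t_0+(1-c)\rho\,t_0^{1/p}.$$
Let $\ell'=\log(c/\tau_-)$, $a'=(1-\theta)a$, and $b'=\log(\tau_1/\tau_-)$. Then $\ell'\sim\ell/p\to\infty$. Comparing $\tau_1$ with $\tau_-$ term by term gives
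$$b\ge b'\ge b/p-\log(1/\rho)=(1-o(1))\,b/p.$$
Since $\tan s\ge s$, for small $\varepsilon$ we have
$$1>\tan\frac{\pi a'}{2\ell'}\tan\frac{\pi b'}{2\ell'}\ge(1-\theta-o(1))\frac{\pi^2pab}{4\ell^2}\ge\frac12\log\frac1\rho\ge\frac{1-\rho}{1+\rho}.$$
So this product of tangents equals $(1-\rho')/(1+\rho')$ for some $\rho'\in(0,\rho]$.

*Step 2: a scalar function.* For $|\zeta|<1/\rho$ define
$$\tau(\zeta)=c\,\exp\Big[-\frac{2\ell'}\pi\arctan\Big(\frac{1+\rho'\zeta}{1-\rho'\zeta}\tan\frac{\pi a'}{2\ell'}\Big)\Big].$$
The arctangent maps the right half-plane onto the strip $0<\operatorname{Re}s<\pi/2$. Therefore
$$\tau_-<|\tau|<c,\qquad\tau(0)=e^{-a},\qquad\tau(1)=\tau_1,\qquad\tau'(1)<0.$$

Moreover, $|\tau(\zeta)|>\tau_1$ for $|\zeta|\le1$, $\zeta\ne1$. To see this, note that within the right half-plane the set $\operatorname{Re}\arctan\le s$ is cut out by the disc with diameter $[-\cot s,\tan s]$. For $|\zeta|\le1$, the argument of the arctangent fills a disc in the right half-plane that is symmetric about the real axis. Its rightmost point, say $\tan s$, is attained at $\zeta=1$. The second disc lies inside the first and touches it only there.

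*Step 3: the roots.* Let $t_1(\zeta),\dots,t_p(\zeta)$ be the roots in $t$ of
$$Q(\zeta,t)=(\tau(\zeta)-t)^p-\big((1-c)\rho\zeta\big)^p\,t.\tag{12}$$
Its leading coefficient does not vanish for $|\zeta|<1/\rho$, and its second term has modulus at most $(1-c)^p|t|$. The first term is strictly larger outside $\mathbb A$:

- if $|t|\ge1$, then $|\tau-t|>(1-c)|t|$;
- if $|t|\le e^{-\ell}$, then $|\tau-t|>(1-c)e^{-\ell/p}$.

So all roots lie in $\mathbb A$. They satisfy $|t_j-\tau(\zeta)|\le|\zeta|$, and hence $t_j=e^{-a}+O(\zeta)$.

By the choice of $\tau_1$ we have $Q(1,t_0)=0$. This zero in $\zeta$ is simple, because both terms of $\partial_\zeta Q(1,t_0)$ are negative. At every other point of $|\zeta|\le1$ we have $|\tau-t_0|>\tau_1-t_0$, so $Q(\zeta,t_0)\ne0$.

*Step 4: the characteristic function.* Put
$$P(\zeta,\lambda)=\prod_{j=1}^p\big(t_j-e^{-a}\big)\big(\phi(t_j)-\lambda\big).$$
The function $(t-e^{-a})\phi(t)$ is holomorphic on $\mathbb A$, and its only zero is a simple zero at $t_0$. So the coefficients $P_j$ are holomorphic, and their Taylor coefficients are real by symmetry. Each power of $\lambda$ carries a factor $t_j-e^{-a}=O(\zeta)$. No factor of $P$ vanishes for $\lambda\in\Lambda_\varepsilon$. Finally, $P_0$ is $Q(\zeta,t_0)$ times a zero-free function.

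Thus $P$ is admissible with radius $1/\rho$. Since $\theta$ is arbitrary, (3) follows.

*The case $p/\ell\to\infty$.* Here we use a product of Chebyshev polynomials, the polynomial counterpart of the big and little steps of [13]. Let $\mathcal C_j$ be the Chebyshev polynomial of degree $j$ for $K$, scaled so that $\mathcal C_j(0)=1$. Then $|\mathcal C_j|\le2e^{-ja_0}$ on $K$ and $|\mathcal C_j|\le1$ on $[0,\chi]$. Also, $|\mathcal C_j(\lambda/\varepsilon)|\le(\chi/\varepsilon)^j$ for $\lambda\in K$. Take
$$j=\Big\lfloor\frac{pa_0}{\log(\chi/\varepsilon)+2a_0}\Big\rfloor,\qquad q(\lambda)=\mathcal C_j(\lambda/\varepsilon)\,\mathcal C_{p-j}(\lambda).$$
Then $q(0)=1$ and $|q|\le2e^{-ja_0}$ on $\Lambda_\varepsilon$. Hence $P=1-\frac12\zeta^p(1+\zeta)q(\lambda)$ is admissible with radius $R$, where
$$\log R=\frac{ja_0-\log2}{p+1}\sim\frac{a_0^2}{\log(1/\varepsilon)}.\qquad∎$$

**Corollary 2.** For each $p$ and $\theta>0$ there are $\kappa_0>1$ and $\varepsilon_0>0$ such that
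$$\Big|\frac{T_1(\Lambda_\varepsilon,\kappa)}{T_p(\Lambda_\varepsilon,\kappa)}-p\Big|\le\theta\qquad\text{for all }1\le\kappa\le\kappa_0,\ \varepsilon\le\varepsilon_0.$$

*Proof.* Fix a small $\nu>0$ and repeat Steps 1–4 in the annulus $e^{\nu-\ell}<|t|<e^{-\nu}$. After rescaling $t$, its parameters are $\ell-2\nu$, $a-\nu$, and $b-\nu$. The roots $\lambda_j$ of the resulting $P$ satisfy $\nu<h(\lambda_j)<\ell-\nu$.

By (8), $h(\lambda)=G(\chi/\lambda)+O(\varepsilon)$ near $K$, and $\ell-h(\lambda)=G(\lambda/\varepsilon)+O(\varepsilon)$ near $\varepsilon K$. Since $G$ is continuous and vanishes on $K$, there is $c_\nu\in(0,1)$, independent of small $\varepsilon$, with $|1-\lambda/\lambda_j|\ge c_\nu$ for all $\lambda\in\Lambda_\varepsilon$. Hence
$$|P_0/P|=\prod_j|1-\lambda/\lambda_j|^{-1}\le c_\nu^{-p}.$$
The radius of $P$ tends to one, so Lemma 3 applies whenever $2\rho_0<c_\nu^p$. For these $\kappa$, the upper bound in (3) holds with $a_0-\nu$ in place of $a_0$. The lower bound holds for every $\kappa$. Apply both bounds with one and with $p$ Laplacians, and take $\nu$ small. ∎

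## V. The Value of a Laplacian on Other Spectra

The proportional speedup is a property of the two-band spectrum. On other spectra, an added Laplacian may give no speedup or an arbitrarily large one.

**Remark 3.** The proof of (11) applies to every $\Lambda$. For $\Lambda=K$ it gives $T_p(K,\kappa)\ge1/a_0$ for all $p$. The heavy-ball polynomial
$$(1-\zeta)(1-e^{-2a_0}\zeta)+4\lambda\zeta/(1+\sqrt\chi)^2$$
is admissible with radius $e^{a_0}$. Therefore $T_p(K,1)=1/a_0$ for all $p$. This is the classical Chebyshev rate, and it confirms the statement of [1] for averaging on one interval.

For the opposite extreme we use a theorem of Green [18]: the complement of $2p+1$ hyperplanes in general position in $\mathbb{CP}^p$ is Kobayashi hyperbolic. It thus carries a distance, inducing its usual topology, under which every holomorphic map from the Poincaré disc is nonexpanding [19].

**Theorem 4.** For every $p\ge1$ and $B>0$ there are a set $\Lambda$ as in (A3) and a condition ratio $\kappa>1$ such that $T_p(\Lambda,\kappa)>B\,T_{p+1}(\Lambda,\kappa)$.

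*Proof.* Let $q(\lambda)=\prod_{j=1}^{p+1}(1-\lambda/j)$. Fix $\nu>0$ so small that $\Lambda_0=q^{-1}\{0,-\nu\}$ consists of $2p+2$ distinct positive numbers. Let $\Lambda$ be a union of short intervals around these points.

Identify nonzero polynomials in $\lambda$ of degree at most $p$, up to scale, with $\mathbb{CP}^p$. Vanishing at a given point of $\Lambda_0$ defines a hyperplane. These hyperplanes are in general position because Vandermonde matrices are invertible. Let $X$ be the complement of $2p+1$ of them.

By Lemma 2, a $p$-Laplacian method with rate $\rho$ gives a holomorphic map $\zeta\mapsto[P(\zeta,\cdot)]$ from $|\zeta|<1/\rho$ into $X$. It sends $0$ to the constant polynomial. It sends $1$ into the closed set of polynomials that vanish at $\lambda=0$. That set has positive distance from the constant polynomial, so $\rho$ is bounded below. Hence $T_p(\Lambda,\kappa)\ge T_*>0$, where $T_*$ depends only on $\Lambda_0$.

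With $p+1$ Laplacians, take
$$P(\zeta,\lambda)=1-q(\lambda)\,\frac{\psi(\zeta)-1}\nu,\qquad\psi(\zeta)=(1+\nu)^{(\zeta^{p+1}+\zeta^{p+2})/2}.$$
On $\Lambda_0$ this function equals $1$ or $\psi(\zeta)$, so it never vanishes. We have $P_j=O(\zeta^{p+1})$ for $j\ge1$. A zero of $P_0$ in $|\zeta|\le1$ requires $\zeta^{p+1}=\zeta^{p+2}=1$, so the only one is $\zeta=1$, and it is simple.

Given any $R>1$, compactness shows that $P$ is admissible with radius $2R$ once the intervals are short enough. Lemma 3 then gives $T_{p+1}(\Lambda,\kappa)\le1/\log R$ for some $\kappa>1$. It remains to choose $\log R>B/T_*$. ∎

## VI. Summary and Future Work

We determined how the healing time of time-invariant distributed optimization depends on the number of Laplacians on networks with two scales. Up to order $\log(1/\varepsilon)$ Laplacians, the time falls in inverse proportion to $p$, while the total number of vectors sent per digit stays of order $\log^2(1/\varepsilon)$. Beyond that point, self-healing methods match the order achieved by step-size schedules, without a common phase. As in [1], their only instability is a hidden state that grows linearly.

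These results are asymptotic, and the constants in Algorithm 1 have not been tuned for practice. For large $\kappa$ we know the healing time only up to factors depending on $\kappa$ and $\chi$, and we do not claim that the factor $\kappa^2$ in Theorem 1 is optimal. The lower bounds cover the class (1), but not nonlinear methods that maintain a self-stabilizing clock. Directed graphs and networks with three or more scales remain open.
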